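# Stochastic Interpolants and Föllmer Processes by Posterior Resampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. (2024) show that a drift obtained by square loss regression carries a point mass to a prescribed conditional distribution, that the diffusion coefficient can be changed afterwards, and that one choice of coefficient gives a Föllmer process. We derive all three theorems from one elementary construction: run the interpolant, and at each point of a time grid redraw its endpoint from the posterior given the current state. This preserves the marginals exactly, and on a fine grid the draws average out to the regression drift. For the Föllmer coefficient it preserves the whole path law, which identifies the process. The proof uses no Fokker–Planck equation, mimicking theorem or time reversal, and needs only a finite second moment.

## 1. Introduction

A probabilistic forecast is a sample of a future state $x_1$ given the present state $x_0$. Chen et al. (2024) produce such samples with a stochastic differential equation (SDE) started at $x_0$. Their Theorem 3.1 states that this SDE has the marginals of a stochastic interpolant. Their Theorem 3.2 extends this to other diffusion coefficients, and their Theorem 3.3 recognizes a Föllmer process in the resulting family.

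The existing proofs check that the SDE and the interpolant satisfy the same Fokker–Planck equation. That calculation is short. The difficulty lies in the existence and uniqueness theory needed to draw a conclusion from it, since the drift can be unbounded near the starting point. The Föllmer property then takes a separate argument with two time reversals.

We instead construct the solution so that its law is known from the outset. The **main contributions** are:

- We deduce all three theorems from one proposition, whose proof uses Bayes' rule, the law of the iterated logarithm, and the inequalities of Jensen, Doob and Grönwall. Beyond the product rule, Itô's formula is used once, for uniqueness in the Föllmer case.
- The same argument gives strong existence and pathwise uniqueness. It needs no tail assumption, and no separate treatment of $\dot\beta_0=0$ or of a vanishing diffusion coefficient.
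- We specify which solutions the theorems concern. In Theorems 3.1 and 3.2 of Chen et al. we require the drift along the path to be square integrable near time zero. This is automatic under their exponential-tail assumption. A counterexample, on which the proofs do not depend, shows that those theorems are false in general if no condition is imposed.

## 2. Related Work

**Proofs through the Fokker–Planck equation.** The closest work is Chen and Vanden-Eijnden (2026), which develops the original argument for Gaussian convolutions of compactly supported targets. It adds appendices on Lipschitz bounds and on the singular Föllmer drift, and retains the time reversals. For general targets, one weak solution with the right marginals is supplied by the mimicking theorem of Gyöngy (1986), as extended by Brunick and Shreve (2013), or by the superposition principle (Lacker et al., 2020). These results do not give uniqueness.

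**Resampling.** Forgetting the past at grid times is the idea behind the concatenated measures of Brunick and Shreve, who pass to the limit by weak compactness. Shaul et al. (2025) use posterior resampling to recover the flow matching velocity without the continuity equation. We borrow this idea. What we add is a pathwise estimate, valid down to the singular initial time, that gives convergence and uniqueness together. Localization to a tube at the initial point appears, under an exponential moment, in arXiv:2612.36970. Our change of variables is of the kind used by Song et al. (2021) and Karras et al. (2022).

**Föllmer processes.** The description of Eldan's stochastic localization by $tx_1+W_t$, and the sufficiency of its current value for $x_1$, are known (El Alaoui and Montanari, 2021; Klartag and Putterman, 2021). Koike (2026) shows that the classical Föllmer process solves its SDE weakly for every target. These results concern the case $h=t$ of Proposition A.1 below, whereas general diffusion coefficients require $h\ne t$. The entropy identity that ends our proof is classical (Föllmer, 1986; Léonard, 2014).

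## 3. Setup and Main Results

### 3.1 Conditional Target and Regression Drift

We keep the hypotheses of Chen et al. (2024). The pair $(x_0,x_1)$ has a positive density on $\mathbb R^d\times\mathbb R^d$ and finite second moments, and $W$ is an independent Wiener process. The schedules $\alpha,\beta,\sigma\in C^1([0,1])$ satisfy $\alpha_0=\beta_1=1$ and $\alpha_1=\beta_0=\sigma_1=0$, with $\dot\beta>0$ on $(0,1]$ and $\dot\sigma<0$ on $[0,1]$. Put

$$I_s=\alpha_sx_0+\beta_sx_1+\sigma_sW_s,\qquad R_s=\dot\alpha_sx_0+\dot\beta_sx_1+\dot\sigma_sW_s,\qquad v_s=s\sigma_s^2 .$$

Conditional expectation is an orthogonal projection. Hence the loss $\int_0^1\mathbb E|\hat b_s(I_s,x_0)-R_s|^2ds$ has, up to null sets, the unique minimizer

$$b_s(x,x_0)=\mathbb E[R_s\mid I_s=x,\ x_0].$$

We use the version given by Bayes' rule, which is continuous in $(s,x)\in(0,1)\times\mathbb R^d$.

Let $\mu$ be the law of $x_1$ given $x_0$. We fix any $x_0$ for which $m=\int|y|^2\mu(dy)$ is finite. This excludes only a null set, on which the loss does not determine $b$. From now on all laws are conditional on $x_0$, which we drop from the notation, and $\rho_s$ is the density of $I_s$.

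### 3.2 Generation with Tunable Diffusion

Given a diffusion coefficient $g$, consider

$$dX_s=b^g_s(X_s)\,ds+g_s\,dW_s,\qquad X_0=x_0,\qquad b^g_s=b_s+\tfrac12(g_s^2-\sigma_s^2)\nabla\log\rho_s. \tag{1}$$

**Theorem 1.** *Let $g\in C^0([0,1])$, with $(g_s^2-\sigma_s^2)/s$ bounded near $0$ and $g_s^2/\sigma_s$ bounded near $1$. Then (1) has a strong solution on $[0,1]$ such that $\mathbb E\int_0^1|b_s^g(X_s)|^2ds<\infty$ and*

$$\mathrm{Law}(X_s)=\mathrm{Law}(I_s)\quad\text{for all }s\in[0,1].$$

*In particular $X_1\sim\mu$. Any solution for which $s\mapsto b^g_s(X_s)$ is almost surely square integrable near $0$ coincides with this one. If $\int e^{c|y|}\mu(dy)<\infty$ for some $c>0$, then every solution does.*

This is Theorem 3.2 of Chen et al., and the case $g=\sigma$ is their Theorem 3.1. The proof is in Appendix A.3. Appendix B shows that the last assertion fails without a tail assumption.

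### 3.3 KL Optimization and Föllmer Processes

Let $\kappa=2v\dot\beta/\beta-\dot v$. The pathwise Kullback–Leibler (KL) error considered by Chen et al. has an integrand proportional to $(g_s^2+\kappa_s)^2/g_s^2$. By the arithmetic–geometric mean inequality, this is smallest at their coefficient $g^{\rm F}=|\kappa|^{1/2}$. Their reference process is

$$dY_s=\big[a_s(Y_s-\alpha_sx_0)+\dot\alpha_sx_0\big]ds+g^{\rm F}_s\,dW_s,\qquad Y_0=x_0,\qquad a_s=\frac{d}{ds}\log\frac{\beta_s^2+v_s}{\beta_s}. \tag{2}$$

The coefficients may now be singular at $s=0$. In the next theorem, a solution therefore means an adapted process, continuous on $(0,1]$, that obeys the equation on $(0,1)$ and tends to $x_0$ in probability as $s\to0$. Every solution in the usual sense qualifies.

**Theorem 2.** *Suppose that $\beta_s/(\sqrt s\,\sigma_s)$ is non-decreasing, and take $g=g^{\rm F}$. Then (1) and (2) have unique solutions $X$ and $Y$, and $X$ has the marginals of $I$. With $\gamma=\mathsf N(0,\mathrm{Id})$, their path laws $P$ and $Q$ satisfy*

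$$\frac{dP}{dQ}(\omega)=\frac{d\mu}{d\gamma}(\omega_1). \tag{3}$$

*The law $P$ minimizes $D_{\rm KL}(\cdot\,\|\,Q)$ among path laws with terminal marginal $\mu$, uniquely if the minimum is finite. That is, $X$ is the Föllmer process associated with $Y$. If $g^{\rm F}$ is bounded, $X$ solves (1) on $[0,1]$ in the usual sense.*

This is Theorem 3.3 of Chen et al., with the reference process specified in their appendix. The proof is in Appendix A.4.

## 4. Conclusion and Future Work

The forecasting SDE is the limit of an interpolant whose endpoint is repeatedly redrawn from the posterior. Redrawing always preserves the marginals. For $g^{\rm F}$ the current state is a sufficient statistic for the endpoint, so it also preserves the path law. We leave open which particular schedules allow the integrability condition in Theorem 1 to be dropped for heavy-tailed targets.

## A. Details on Posterior Resampling

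Subtracting $\alpha_sx_0$ from $I_s$, $X_s$ and $Y_s$, with $\mu$ unchanged, reduces everything to $x_0=0$. We assume this throughout.

### A.1 The resampling argument

Let $h$ and $t$ be continuous on $[0,1)$, zero at $0$, and positive and $C^1$ on $(0,1)$. Assume that $t$ is non-decreasing and that

$$H_s:=\int_0^s|\dot h_r|\,dr=O(t_s)\qquad\text{as }s\to0. \tag{4}$$

Let $B$ have the law of $(W_{t_s})_{s<1}$ and be independent of $x_1\sim\mu$. Put $J_s=h_sx_1+B_s$. By Bayes' rule, the law of $x_1$ given $J_s=z$ is

$$\pi_s(dy\,|\,z)=\frac{w_s(y,z)\,\mu(dy)}{\Phi_s(z)},\qquad w_s(y,z)=\exp\frac{h_s\,y\cdot z-\frac12h_s^2|y|^2}{t_s},\qquad \Phi_s(z)=\int w_s(y,z)\,\mu(dy).$$

Set $\pi_0=\mu$, and let $\eta_s(z)$ be the mean of $\pi_s(\cdot\,|\,z)$. Completing the square and applying Jensen's inequality give, respectively,

$$w_s(y,z)\le e^{|z|^2/(2t_s)},\qquad \log\Phi_s(z)\ge-\frac{h_s}{t_s}\Big(|z|\sqrt m+\tfrac12h_sm\Big). \tag{5}$$

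Call a continuous path $Z$ *tame* if $|Z_s-B_s|=O(\sqrt{t_s})$ as $s\to0$.

**Proposition A.1.** *Almost surely, the equation*

$$Z_s=\int_0^s\eta_r(Z_r)\,dh_r+B_s,\qquad 0\le s<1, \tag{6}$$

*has exactly one tame solution. It is adapted to $B$, and $Z_s\overset d=J_s$ for every $s$. If $h=t$, then $Z\overset d=J$ as processes.*

*Proof.* It suffices to work on $[0,T]$ for each $T<1$. Write $\|\cdot\|$ for the supremum norm there, and set

$$\theta(Z)=\sup_{0<s\le T}\frac{|Z_s-B_s|}{\sqrt{t_s}},\qquad D(Z)_s=Z_s-B_s-\int_0^s\eta_r(Z_r)\,dh_r .$$

**Step 1: stability.** Fix $K$. In this step constants may depend on $K$, $T$ and the path of $B$. The law of the iterated logarithm gives $|B_s|^2/t_s\le\frac12\log(1/t_s)+C$ on $(0,T]$, and (4) gives $h\le H\le Ct$.

On the ball $|z-B_s|\le K\sqrt{t_s}$ we have $|z|^2/(2t_s)\le|B_s|^2/t_s+K^2$. So (5) yields $w_s\le Ct_s^{-1/2}$ and $\Phi_s\ge1/C$ there, that is, $\pi_s(\cdot\,|\,z)\le Ct_s^{-1/2}\mu$. Since $\nabla\eta_s=(h_s/t_s)\operatorname{Cov}\pi_s$ and $m<\infty$,

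$$|\eta_s|+|\nabla\eta_s|\le Ct_s^{-1/2}\quad\text{on this ball}.$$

This bound is integrable against $dH$, because $\int_0^Tt^{-1/2}dH\le C\int_0^TH^{-1/2}dH<\infty$. Grönwall's inequality and the triangle inequality therefore give an almost surely finite $C_K$ with

$$C_K^{-1}\|Z-Z'\|\le\|D(Z)-D(Z')\|\le C_K\|Z-Z'\|\qquad\text{whenever }\theta(Z),\theta(Z')\le K. \tag{7}$$

In particular, there is at most one tame solution.

**Step 2: resampling preserves the law.** Let $s_j=jT/n$ and $Z^n_0=0$. At time $s_j$, use fresh randomness to draw $y_j\sim\pi_{s_j}(\cdot\,|\,Z^n_{s_j})$, and set

$$Z^n_s=Z^n_{s_j}+(h_s-h_{s_j})\,y_j+B_s-B_{s_j},\qquad s_j\le s\le s_{j+1}.$$

The process $J$ obeys the same recursion with $x_1$ in place of $y_j$. If $Z^n_{s_j}\overset d=J_{s_j}$, then $(y_j,Z^n_{s_j})\overset d=(x_1,J_{s_j})$ by the definition of $\pi$. Both pairs are independent of the later increments of $B$. By induction,

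$$\big(y_j,\,Z^n|_{[s_j,s_{j+1}]}\big)\overset d=\big(x_1,\,J|_{[s_j,s_{j+1}]}\big)\qquad\text{for every }j. \tag{8}$$

Suppose now that $h=t$. For $r\le s$ we have $J_r-(t_r/t_s)J_s=B_r-(t_r/t_s)B_s$, and this bridge is independent of $(x_1,J_s)$. So $\pi_s(\cdot\,|\,J_s)$ is also the law of $x_1$ given all of $J|_{[0,s]}$. The same induction, applied to the whole past, gives $Z^n\overset d=J$ as processes on $[0,T]$.

**Step 3: the draws average out.** For $r\in[s_j,s_{j+1})$ write $\bar r=s_j$ and $y(r)=y_j$. Then $Z^n_s-B_s=\int_0^sy(r)\,dh_r$, so Cauchy–Schwarz and (8) give

$$\mathbb E\,\theta(Z^n)^2\le mH_T\sup_{0<s\le T}H_s/t_s<\infty. \tag{9}$$

Next, split

$$D(Z^n)_s=\int_0^s\big[y(r)-\eta_{\bar r}(Z^n_{\bar r})\big]dh_r+\int_0^s\big[\eta_{\bar r}(Z^n_{\bar r})-\eta_r(Z^n_r)\big]dh_r .$$

The variables $\xi_j=y_j-\eta_{s_j}(Z^n_{s_j})$ are martingale differences with $\mathbb E|\xi_j|^2\le m$. The first integral is thus a martingale along the grid, and inside a cell it moves by at most $|\xi_j|(H_{s_{j+1}}-H_{s_j})$. By Doob's inequality, its supremum has second moment at most $10m\sum_j(H_{s_{j+1}}-H_{s_j})^2$, which tends to $0$.

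By (8), the supremum of the second integral has mean at most

$$\int_0^T\mathbb E\big|\eta_{\bar r}(J_{\bar r})-\eta_r(J_r)\big|\,dH_r .$$

The process $\eta_r(J_r)=\mathbb E[x_1|J_r]$ is pathwise continuous on $(0,T]$ and bounded in $L^2$, hence continuous in $L^1$. So this bound tends to $0$ by dominated convergence. We conclude that $\|D(Z^n)\|\to0$ in probability.

**Step 4: the limit.** By (9), $\mathbb P(\theta(Z^n)>K)\to0$ as $K\to\infty$, uniformly in $n$. Step 3 and the first inequality in (7) then show that $(Z^n)$ is Cauchy in probability for $\|\cdot\|$. Its limit $Z$ is tame by (9) and Fatou's lemma, and $D(Z)=0$ by the second inequality in (7). The identities in law from Step 2 pass to the limit. By uniqueness, $Z|_{[0,T]}$ does not depend on the auxiliary draws, so it is a function of $B|_{[0,T]}$. As $T$ is arbitrary, $Z$ is adapted. ∎

### A.2 Reducing the SDE to equation (6)

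Differentiating the Gaussian convolution $\rho_s$ gives Tweedie's formula, $\nabla\log\rho_s(x)=-v_s^{-1}\mathbb E[\sigma_sW_s|I_s=x]$. Hence

$$b^g_s(x)=\mathbb E\big[\dot\beta_sx_1+k_s\sigma_sW_s\,\big|\,I_s=x\big],\qquad k=\frac{\dot\sigma}{\sigma}+\frac{\sigma^2-g^2}{2v}=\frac{\dot v-g^2}{2v}, \tag{10}$$

and in particular

$$\big(\mathbb E|b^g_s(I_s)|^2\big)^{1/2}\le\dot\beta_s\sqrt m+|k_s|\sqrt{v_s\,d}. \tag{11}$$

Let $\lambda>0$ solve $\dot\lambda=k\lambda$ on $(0,1)$, and put $h=\beta/\lambda$ and $t=v/\lambda^2$. Then $\lambda\dot h=\dot\beta-k\beta$ and $\dot t=g^2/\lambda^2$. In both applications below $t_s\to0$ as $s\to0$. So $B_s=\int_0^s(g_r/\lambda_r)\,dW_r$ is as in Appendix A.1, and $(x_1,\lambda_sJ_s)\overset d=(x_1,I_s)$.

Substituting $\sigma_sW_s=I_s-\beta_sx_1$ in (10) now gives

$$b^g_s(x)=k_sx+\lambda_s\dot h_s\,\eta_s(x/\lambda_s). \tag{12}$$

By the product rule, $X$ obeys (1) on $(0,1)$ if and only if $Z=X/\lambda$ obeys $dZ_s=\eta_s(Z_s)\,dh_s+dB_s$.

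### A.3 Proof of Theorem 1

By (10) and the assumptions on $g$, the function $k$ is bounded near $0$ and $k\sqrt v$ is bounded on $(0,1)$. Take $\lambda_s=\exp\int_0^sk_r\,dr$. Then $t_s/s\to\sigma_0^2>0$ and $\dot h$ is bounded near $0$, so (4) holds.

Let $Z$ be given by Proposition A.1. Then $X=\lambda Z$ is a strong solution on $[0,1)$ with $X_s\overset d=I_s$. By (11), $\mathbb E\int_0^1|b^g_s(X_s)|^2ds<\infty$. So $X$ extends continuously to a solution on $[0,1]$, and $X_1\overset d=I_1$.

If $X'$ is any solution and $Z'=X'/\lambda$, then $Z'-B$ has derivative $(b^g_s(X'_s)-k_sX'_s)/\lambda_s$. When the drift is square integrable near $0$, Cauchy–Schwarz gives $|Z'_s-B_s|=O(\sqrt s)$. Thus $Z'$ is tame and $X'=X$.

Finally, suppose $\mu$ has an exponential moment. The bound $w_s\le e^{(h_s/t_s)|y||z|}$ and (5) show that $\eta$ is bounded near $(s,z)=(0,0)$. By (12), every solution then has bounded drift near $s=0$. ∎

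### A.4 Proof of Theorem 2

**The path laws.** Since $\kappa=v\frac{d}{ds}\log(\beta^2/v)\ge0$, we have $g^2=\kappa$ and $k=\dot v/v-\dot\beta/\beta$. We may therefore take $\lambda=v/\beta$, which gives

$$h=t=\beta^2/v .$$

This function tends to $0$ as $s\to0$, because $\beta_s=O(s)$, and to $\infty$ as $s\to1$. Condition (4) holds with $H=t$. Proposition A.1 provides a solution $X=\lambda Z$ with the path law of

$$\lambda_sJ_s=\beta_s\big(x_1+B_s/t_s\big). \tag{13}$$

This process has the marginals of $I$. It converges to $x_1$ as $s\to1$, by the law of large numbers for Brownian motion. If $g^{\rm F}$ is bounded, then $|k_s|\sqrt{v_s}=O(s^{-1/2})$ on $(0,1)$. The drift is then integrable by (11), so (1) holds on $[0,1]$ in the usual sense.

Now replace $\mu$ by $\gamma$. Then $\eta_s(z)=z/(1+t_s)$, and (12) becomes $x\frac{d}{ds}\log[\lambda_s(1+t_s)]=a_sx$. So (2) is equation (1) for the target $\gamma$, and it has a solution distributed as (13) with $x_1\sim\gamma$.

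**Entropy.** Let $P^y$ be the law of (13) with $x_1=y$. It is carried by paths ending at $y$, and

$$P=\int P^y\mu(dy),\qquad Q=\int P^y\gamma(dy).$$

This proves (3). For any path law $P'$ with terminal marginal $\mu$, it follows that

$$D_{\rm KL}(P'\|Q)=D_{\rm KL}(P'\|P)+D_{\rm KL}(\mu\|\gamma).$$

So $P$ is a minimizer, and it is the only one when $D_{\rm KL}(\mu\|\gamma)<\infty$.

**Uniqueness.** Let $X$ be any solution. It suffices to show that $Z=X/\lambda$ is a tame solution of (6). Since $1/\lambda$ is bounded near $0$, we have $Z_\varepsilon\to0$ almost surely along some sequence $\varepsilon\to0$. Along it, $\Lambda_s=\log\Phi_s(Z_s)$ satisfies $\liminf\Lambda_\varepsilon\ge0$ by (5).

Fix $T<1$. As $h=t$, we have $\partial_s\Phi+\frac12\dot t\,\Delta\Phi=0$ and $\nabla\log\Phi=\eta$. Itô's formula gives

$$\Lambda_T-\Lambda_\varepsilon=N_\varepsilon+\tfrac12V_\varepsilon,\qquad N_\varepsilon=\int_\varepsilon^T\eta_s(Z_s)\cdot dB_s,\qquad V_\varepsilon=\int_\varepsilon^T|\eta_s(Z_s)|^2dt_s .$$

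An exponential local martingale has mean at most one, so

$$1\ge\mathbb E\,e^{-N_\varepsilon/2-V_\varepsilon/8}=\mathbb E\,e^{V_\varepsilon/8-(\Lambda_T-\Lambda_\varepsilon)/2}.$$

By Fatou's lemma, $V_0<\infty$ almost surely. Hence (6) holds, and $|Z_s-B_s|\le\sqrt{V_0\,t_s}$ for $s\le T$ by Cauchy–Schwarz. The case $\mu=\gamma$ gives uniqueness for (2). ∎

## B. Why Theorem 1 Specifies a Class of Solutions

**Proposition B.1.** *Let $d=1$ and $g_s=\sigma_s=1-s$. There are a schedule $\beta$ as in Section 3.1 and a positive target density with all moments finite for which (1) has a strong solution on $[0,1]$ whose marginals are not those of $I$.*

*Proof.* Here $\lambda_s=1-s$, $t_s=s$, $B=W$ and $h_s=\beta_s/(1-s)$. For $n\ge1$ put

$$\tau_n=2^{-3^n},\qquad \ell_n=2^{-n}\tau_n^{-2},\qquad p_n=\exp(-\tau_n^{-1/2}).$$

Let $\mu$ have density proportional to $e^{-y^2/2}+\sum_np_n\mathbf 1_{[\ell_n,\ell_n+1]}(y)$, and call $[\ell_n,\ell_n+1]$ block $n$. Prescribe $h(\tau_n)=\tau_n^2$ and $h(\tau_n/2)=2\tau_{n+1}^2$. The resulting values of $\beta$ increase strictly with time, and the slopes between consecutive nodes tend to $0$. They can therefore be interpolated by an admissible $\beta$, and $h$ is then increasing.

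**Bounds on the drift.** Let $|z|\le1$ and $s\in[\tau_n/2,\tau_{n-1}/2]$. Then $h_s\le2\tau_n^2$ and $w_s(y,z)\le\min(e^{4\tau_n|y|},e^{1/\tau_n})$. Use the first bound on the Gaussian part and on blocks $j<n$, noting that $\tau_n\ell_{n-1}\to0$. Use the second on blocks $j>n$, where $p_je^{1/\tau_n}\le\sqrt{p_j}$. Everything outside block $n$ thus contributes $O(1)$ to $\int(1+|y|)w_s\,d\mu$. Since $\Phi_s(z)\ge1/C$ by (5), we get $-C\le\eta_s(z)\le\ell_n+C$. Summing over $n$ gives, for small $s$,

$$M_s:=\int_0^s\sup_{|z|\le1}|\eta_r(z)|\,dh_r<\infty. \tag{14}$$

On $[\tau_n/2,\tau_n]$, the function $u_s=h_s\ell_n$ rises from $o(2^{-n})$ to $2^{-n}$. If $2^{-n-2}\le u_s\le z\le1$, then $w_s\ge\exp(u_s^2/(3s))$ on block $n$. That block contributes at least $c\,p_n\exp(4^{-n}/(48\tau_n))$ to $\Phi_s(z)$, and this tends to infinity. So, uniformly in this region,

$$\eta_s(z)\ge(1-o(1))\,\ell_n. \tag{15}$$

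**Propagation.** Almost surely $\sup_{s\le\tau_n}|W_s|=o(2^{-n})$. Consider a solution that stays in $[-1,1]$ on $[\tau_{n+1},\tau_n]$ and has $Z_{\tau_{n+1}}\ge2^{-n-1}$. Because $\eta\ge-C$, we have $Z-u\ge2^{-n-2}-o(2^{-n})$ when $u$ reaches $2^{-n-2}$. From then on, while $Z\ge u$, the bound (15) lets $Z-u$ decrease by only $o(2^{-n})$. So $Z\ge u$ persists up to time $\tau_n$. For all $n$ beyond a random index that depends only on $W$, we obtain

$$Z_{\tau_{n+1}}\ge2^{-n-1}\ \Longrightarrow\ Z_{\tau_n}\ge2^{-n}. \tag{16}$$

**A second solution.** At a fixed time $r\in(0,1)$, the solution from Theorem 1 has a positive density and is independent of the later increments of $W$. So from Lebesgue-almost every point at time $r$, equation (1) almost surely has a solution up to time $1$. On $(0,1)$ the drift is locally Lipschitz, so solutions are ordered. Hence none explodes before time $1$, and the flow maps are continuous and increasing.

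Let $Z^{(N)}$ solve $dZ=\eta\,dh+dW$ from the value $2^{-N}$ at time $\tau_N$, and put $\bar Z=\limsup_NZ^{(N)}$. By (14), there is a random $\delta>0$ such that, for large $N$, the path $Z^{(N)}$ stays in $[-1,1]$ on $[\tau_N,\delta]$ and satisfies there

$$|Z^{(N)}_s-W_s|\le2^{-N}+|W_{\tau_N}|+M_s .$$

Continuous increasing maps commute with $\limsup$. So $\bar Z$ is an adapted solution of (6), and its drift integral converges absolutely by (14). By Girsanov's theorem, localized on $[\frac14,\frac12]$, the law of $\bar Z_{1/2}$ is absolutely continuous. The previous paragraph then shows that $\lambda\bar Z$ solves (1) on all of $[0,1]$.

By (16), almost surely $\bar Z_{\tau_n}\ge2^{-n}$ for all large $n$. On the other hand, $\mathbb P(J_{\tau_n}\ge2^{-n})\le4^n(m\tau_n^4+\tau_n)\to0$. The marginals therefore differ at time $\tau_n$ for all large $n$. ∎
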